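# Lemke's Method and the Complexity of Two-Sided Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a solution of the linear complementarity problem LCP$(q,M)$ *two-sided* if it can be continued to solutions of LCP$(q+\vartheta d,M)$ for small $\vartheta$ of both signs, where $d>0$ is the covering vector of Lemke's method. If $M$ is nondegenerate and LCP$(d,M)$ has only the zero solution, then Lemke's path contains a two-sided solution. It is shown that finding such a solution, together with its two continuations, is polynomially equivalent to a combinatorial search problem called CROSSING. This remains true when $M$ is nondegenerate with positive entries and $d$ is the vector of ones. Both problems are PPAD-hard and lie in $\mathrm{PPA}_p$ for every prime $p$. On the other hand, every black-box reduction of CROSSING to the pigeonhole principle needs exponentially many queries. The search for a two-sided solution is thus complete for a class which, relative to an oracle, is strictly larger than PPAD and is not even contained in PPP.

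## 1. INTRODUCTION

For a matrix $M$ and a vector $q$ of order $n$, the problem LCP$(q,M)$ asks for a vector $x$ such that

$$x\ge 0,\qquad w=Mx+q\ge 0,\qquad x^Tw=0. \tag{1}$$

Lemke's method [14] chooses a vector $d>0$ and traces a path of solutions of LCP$(q+\vartheta d,M)$, starting from large $\vartheta$, until $\vartheta=0$. Suppose that $M$ is *nondegenerate*, that is, that none of its principal minors vanishes. For generic $d$, Broyden [3] described the solutions of the whole family as a graph whose nodes are the degenerate solutions. The arcs leaving a node with $\vartheta$ increasing, and those leaving it with $\vartheta$ decreasing, are given by two auxiliary LCPs. He observed that either auxiliary problem may be insoluble. The solution delivered by Lemke's method may therefore disappear under an arbitrarily small change of $q$. If

$$M=\begin{bmatrix}2&3\\1&1\end{bmatrix},\qquad q=\begin{bmatrix}-2\\-1\end{bmatrix},\qquad d=\begin{bmatrix}1\\1\end{bmatrix},$$

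then the method stops at $(1,0)^T$, and there is no solution near this point for $\vartheta<0$.

We call a solution $x$ of LCP$(q,M)$ *two-sided* if there are vectors $u^+$ and $u^-$ such that

$$x+\vartheta u^{\pm}\ \text{ solves }\ \mathrm{LCP}(q\pm\vartheta d,M)\quad\text{for all small }\vartheta>0. \tag{2}$$

In Broyden's terms, $x$ lies on an arc or is a node at which both auxiliary problems are soluble. Lemke's path, if followed until $\vartheta$ becomes negative, must pass through such a solution. In the example it turns back at $(1,0)^T$ and later crosses $\vartheta=0$ at $(0,1)^T$. Given $x$ and $u^\pm$, condition (2) is easily checked. We ask how hard it is to find them.

The expected answer is the class PPAD of Papadimitriou [16], which expresses the principle that a directed path with one end has another. Lemke's path is oriented [18], so the problems solved by his method are normally placed in this class [1, 16], and bimatrix games are complete for it [5]. Several refinements that matter only under degeneracy, such as proper [17] and quasi-strict [11] equilibria of bimatrix games, also lie in PPAD. Kontogiannis, Panageas, Pollatos, and Yan [13] recently showed that asking for an equilibrium of positive index leads to the class PPADS. This class lies between PPAD and the pigeonhole class PPP. Computing the very equilibria reached by the Lemke–Howson method is PSPACE-complete [8], but that requirement has no known short certificate. Solutions that survive several perturbations have been studied by degree theory [10] and computed by Wilson's pivoting algorithm [19]. Neither work classifies the complexity of the search.

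We show that two-sided solutions lead to a different class. In Section 2 we define a combinatorial problem, CROSSING, and reduce our problem to it. In Section 3 we prove the converse reduction, with $M$ positive and nondegenerate. In Section 4 we show that both problems lie in the counting class $\mathrm{PPA}_p$ for every prime $p$. In Section 5 we prove that CROSSING has no efficient black-box reduction to the pigeonhole principle. As always with these classes, the separation holds relative to an oracle; an unconditional one would imply $\mathrm P\ne\mathrm{NP}$.

NOTE. All data are rational and written in binary. A *reduction* consists of two polynomial-time maps, one taking instances forward and the other taking solutions back. We write $e$ for the vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the maximum norm. We put $t_+=\max(t,0)$ and $\langle t\rangle=\min(t_+,1)$. Scalar operations act on vectors componentwise.

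## 2. TWO-SIDED SOLUTIONS AND THE CROSSING PROBLEM

We first state the two problems. To avoid assumptions on the input that cannot be checked, we accept evidence of their failure as an answer.

DEFINITION. The problem TWO-SIDED is: Given $M$, $q$, and $d>0$, find

- (T1) a solution $x$ of LCP$(q,M)$ and vectors $u^\pm$ satisfying (2), or
- (T2) a vanishing principal minor of $M$, or
- (T3) a nonzero solution of LCP$(d,M)$.

If $M$ is nondegenerate and has positive entries, only (T1) is possible.

Now let Boolean circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ define a directed graph, with an edge $v\to v'$ whenever $v\ne v'$, $S(v)=v'$, and $P(v')=v$. An *end* is a vertex incident with exactly one edge. Further circuits give each vertex a *name* $\nu(v)\in\{0,1\}^l$ and a *sign* $\sigma(v)\in\{-1,0,1\}$. The vertex $0$, called the *source*, is required to be an end with an outgoing edge and sign $+1$.

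DEFINITION. The problem CROSSING is: Given these circuits, find

- (C1) an end $v\neq0$ with $\sigma(v)\ne-1$, or
- (C2) an edge $v\to v'$ with $\nu(v)\ne\nu(v')$ and $\sigma(v)\sigma(v')\ne1$, or
- (C3) two vertices with the same name and with signs $+1$ and $-1$.

A solution always exists on the path from the source. Unless its far end satisfies (C1), this path contains a negative vertex. Take the first one, and the last positive vertex before it. Either an edge between them satisfies (C2), or they satisfy (C3).

If all signs are $+1$, the problem is END-OF-LINE, which defines PPAD. Hence CROSSING is PPAD-hard.

THEOREM 1. TWO-SIDED *reduces to* CROSSING.

*Proof.* The vertices are the sets $\alpha\subseteq\{1,\dots,n\}$. Let column $i$ of $B_\alpha$ be $-Me_i$ if $i\in\alpha$ and $e_i$ otherwise, so that $\det B_\alpha=(-1)^{|\alpha|}\det M_{\alpha\alpha}$. For nonsingular $B_\alpha$ put

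$$z^\alpha(\vartheta)=B_\alpha^{-1}\big(q+\vartheta d+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T\big),\qquad I_\alpha=\{\vartheta: z^\alpha(\vartheta)\ge0\}.$$

Here $\varepsilon>0$ is sufficiently small, so that comparisons are lexicographic. Call $\alpha$ *feasible* if $B_\alpha$ is nonsingular and $I_\alpha\neq\emptyset$. All other vertices are isolated and have sign $0$ and an arbitrary name.

No component of $z^\alpha$ vanishes identically, and no two vanish together. For feasible $\alpha$, the interval $I_\alpha$ therefore has positive length. At each finite endpoint exactly one component $i$ vanishes. Let $\beta$ differ from $\alpha$ in the index $i$ alone. If $B_\beta$ is nonsingular, then $z^\beta=z^\alpha$ at this endpoint, and Cramer's rule gives

$$z_i^\beta(\vartheta)\det M_{\beta\beta}=-z_i^\alpha(\vartheta)\det M_{\alpha\alpha}. \tag{3}$$

Direct $I_\alpha$ downward if $\det M_{\alpha\alpha}>0$ and upward otherwise. By (3), the common endpoint is the last point of one of $I_\alpha,I_\beta$ and the first point of the other. This defines the edges; it is the usual orientation of Lemke's path [18].

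To define signs and names we remove the perturbation. For feasible $\alpha$ let

$$J_\alpha=\{\vartheta:B_\alpha^{-1}(q+\vartheta d)\ge0\}.$$

Since $d\ne0$, the interval $I_\alpha$ has a finite endpoint. The limit of any such endpoint as $\varepsilon\to0$ belongs to $J_\alpha$. Put $\sigma(\alpha)=0$ if $J_\alpha=\{0\}$ or if $0$ is interior to $J_\alpha$. Otherwise let $\sigma(\alpha)$ be the common sign of the nonzero elements of $J_\alpha$. If $0\in J_\alpha$, the name of $\alpha$ is the corresponding solution $x$ of LCP$(q,M)$. If $0\notin J_\alpha$, the name is a special symbol recording $\sigma(\alpha)$.

Call a feasible $\alpha$ *decisive* in the following three cases.

(a) Zero is interior to $J_\alpha$. This gives (T1).

(b) The matrix $B_\beta$ at an endpoint of $I_\alpha$ is singular. This gives (T2).

(c) $\alpha\ne\emptyset$ and $I_\alpha$ is unbounded above. Then $B_\alpha^{-1}d\ge0$ and $M_{\alpha\alpha}^{-1}d_\alpha\ne0$, which gives (T3).

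If $\emptyset$ is decisive we are done. Otherwise it is a source of sign $+1$. Any other end that is not decisive has $I_\alpha$, and hence $J_\alpha$, unbounded below, and so has sign $-1$. Thus a solution (C1) is decisive.

Consider an edge between two vertices that are not decisive, and let $\vartheta_0$ be the limit of their common endpoint. If $\vartheta_0\neq0$, both vertices have its sign. If $\vartheta_0=0$, they have the same name. Thus a solution (C2) contains a decisive vertex.

Finally, the common name in a solution (C3) cannot be a special symbol. It is therefore a solution $x$ of LCP$(q,M)$, and the two bases continue it in the two directions. This gives (T1). ∎

It will be convenient to close all paths into cycles. A *cyclic instance* consists of circuits for a permutation $\pi$ of $\{0,1\}^m$, for its inverse, and for names and signs. It also has a *marked edge* $v_0\to v_1=\pi v_0$ with

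$$\sigma(v_0)=-1,\qquad\sigma(v_1)=1,\qquad\nu(v_0)\ne\nu(v_1).$$

Its solutions are the unmarked edges $v\to\pi v$ satisfying (C2) and the pairs satisfying (C3).

LEMMA 1. CROSSING *reduces to the solution of cyclic instances.*

*Proof.* Add a copy of the graph with all edges reversed. Give every vertex of the copy the sign $-1$ and one new name. Join each end to its copy, in the direction that leaves both with one incoming and one outgoing edge. Let $\pi$ fix the isolated vertices. Mark the new edge entering the source. Any other new edge satisfies (C2) only if it is attached to an end satisfying (C1), and the new name cannot occur in (C3). ∎

## 3. THE CONVERSE REDUCTION

We shall draw the cycles of an instance as curves of zeros of a piecewise linear map, and then contract all portions bearing the same name to a single point. These points become the degenerate solutions of an LCP. Some care is needed to keep the matrix nondegenerate while doing so.

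A *rectifier circuit* has real inputs and a sequence of gates. Each gate takes the positive part of a rational affine function of the inputs and earlier gates. The outputs are affine functions of the inputs and gates. Such circuits compute maxima, minima, and absolute values. A Boolean circuit extends to a rectifier circuit between unit cubes by means of $\min$, $\max$, and $t\mapsto1-t$. The connection of these circuits with equilibrium problems is well known [6, 15]. We use two elementary facts.

*Homogenization.* Multiplying all constant terms of a circuit $f$ by a new input $t$ gives a circuit $\hat f$ with $\hat f(y,t)=tf(y/t)$ for $t>0$.

*Rounding.* There is a polynomial $R$ with the following property. If $f$ has size at most $L$ and $\|f(y)\|\le2^{-R(L)}$, then a zero of $f$ can be computed from $y$ in polynomial time. To see this, impose on the gate arguments the weak signs that they have at $y$, and minimize $\|f\|$. This linear program has size polynomial in $L$, so its value is either zero or greater than $2^{-R(L)}$.

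LEMMA 2. *From a cyclic instance one can construct in polynomial time rectifier circuits*

$$f=(h,g):\mathbb R^k\to\mathbb R^{k-1}\times\mathbb R,\qquad\psi:\mathbb R^k\to[0,1]^l,$$

*with $f(y)=y$ for $\|y\|\ge1$. Moreover, every rational zero $y$ of $h$ either yields a solution of the instance in polynomial time or has both of the following properties.*

(a) *If $g(y)=0$, then $\psi(y)\in\{0,1\}^l$.*

(b) *Let $c\in\{0,1\}^l$ satisfy $\|\psi(y)-c\|\le\frac14$, and suppose that $\psi(y)\ne c$ or $\|y\|=1$. Then $g(y)\ne0$, and one can compute in polynomial time a vertex with name $c$ and with the sign of $g(y)$.*

*Proof.* We first draw the cycles. For $\omega\in[0,1]$ and vectors $X,Y$ with entries in $[0,1]$, put

$$\operatorname{mix}(X,Y,\omega)=X+\max\big(-\omega,\min(Y-X,\omega)\big).$$

This lies between $X$ and $Y$ in each component. It equals $X$ for $\omega=0$ and $Y$ for $\omega=1$. If $X$ and $Y$ are Boolean, it equals $(1-\omega)X+\omega Y$.

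Let $\ell(v)=(\sigma(v)_+,(-\sigma(v))_+,\nu(v))$ be the Boolean *label* of $v$. Take $k=2m+2$ real variables $a,b\in\mathbb R^m$ and $s,r\in\mathbb R$, and define

$$\bar a=\langle3a-e\rangle,\qquad\bar b=\langle3b-e\rangle,\qquad\tau=\langle\tfrac12(s+1)\rangle,$$

$$X=\big(\bar a,\ \operatorname{mix}(\bar a,\pi\bar a,\tau),\ \operatorname{mix}(\ell(\bar a),\ell(\pi\bar a),\tau)\big),$$

$$Y=\big(\operatorname{mix}(\bar b,\pi^{-1}\bar b,\tau),\ \bar b,\ \ell(\bar b)\big),$$

$$(a^*,b^*,\ell^*)=\operatorname{mix}\big(X,Y,\langle\tfrac12-r\rangle\big),$$

$$h_0=\big(a-a^*,\ b-b^*,\ \max(|s|,|r|)-1\big).$$

The intended zeros of $h_0$ are curves on which $(s,r)$ goes round a square. In each turn $(a,b)$ moves from $(v,v)$ through $(v,\pi v)$ to $(\pi v,\pi v)$. To recognize the other zeros, put $\phi(a)=\max_i\min(a_i,1-a_i)$ and

$$\delta=\max\big\{\min(\phi(a),1+r),\ \min(\phi(b),1-r),\ \min(\|X-Y\|,1-|r|)\big\}.$$

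At a zero of $h_0$ we have $a,b\in[0,1]^m$, and $\tau\in\{0,1\}$ unless $|r|=1$. We claim that at such a point $\delta<\frac13$ implies $\delta=0$. There are three cases.

(1) $r\ge\frac12$. Then $(a,b,\ell^*)=X$. The equation $a=\bar a$ forces $a_i\in\{0,\frac12,1\}$, and $\phi(a)<\frac13$, so $a$ is Boolean. If $r=1$, this gives $\delta=0$. If $r<1$, then $b$ is Boolean and $X=Y$, with the same result.

(2) $r\le-\frac12$. Then $(a,b,\ell^*)=Y$, and the same argument shows that $b$ is Boolean and $\delta=0$.

(3) $|r|<\frac12$. Then $\phi(a)$, $\phi(b)$, and $\|X-Y\|$ are less than $\frac13$. Hence $X$ and $Y$ are Boolean, and therefore equal. Thus $(a,b,\ell^*)=Y$ is Boolean and $\delta=0$.

Now put

$$(g^+,g^-,\psi_0)=\operatorname{mix}\big(\ell^*,\ell(v_0),\langle6\delta-1\rangle\big),\qquad g_0=g^+-g^-.$$

At every zero of $h_0$ we then have

$$(g_0,\psi_0)=(1-\rho)\big(\sigma(v),\nu(v)\big)+\rho\big(\sigma(\pi v),\nu(\pi v)\big). \tag{4}$$

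Here $(v,\rho)$ is $(v_0,0)$ if $\delta\ge\frac13$, is $(a,\tau)$ in case (1), and is $(b,0)$ in cases (2) and (3).

The only zero with $(v,\rho)=(v_0,\frac12)$ is the point $(v_0,\frac12(v_0+v_1),0,1)$. Within distance $\frac16$ of it we have $\delta\le\frac16$, and $f_0=(h_0,g_0)$ agrees with the affine bijection

$$\Lambda=\big(a-v_0,\ b-\tfrac12(1-s)v_0-\tfrac12(1+s)v_1,\ r-1,\ s\big).$$

This neighbourhood contains the set $\|\Lambda\|\le\frac19$. Take $y=9\Lambda$ as new coordinates and multiply $f_0$ by $9$, which does not affect the sign of $g_0$. Then $f_0(y)=y$ for $\|y\|\le1$, and all zeros of $h_0$ satisfy $\|y\|\le18$. Since $a^*$ and $b^*$ are bounded, $\hat h_0(y,0)$ is nonzero for $y\ne0$, and its last component is nonnegative.

Next we send the midpoint of the marked edge to infinity. Put $t=2\|y\|-1$ and

$$f(y)=\hat f_0(y,t_+)+(-t)_+e_{k-1},\qquad\psi(y)=\big\langle\tfrac12e+36\big(\hat\psi_0(y,t_+)-\tfrac12t_+e\big)\big\rangle.$$

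If $\|y\|\ge1$, then $t\ge\|y\|$, so $f(y)=y$. If $t\le0$, then $h(y)\ne0$ by the stated property of $\hat h_0$. At a zero of $h$ we therefore have $t>0$, and $y/t$ is a zero of $h_0$ other than the origin. From $\|y\|>\frac12$ and $\|y/t\|\le18$ we get $t>\frac1{36}$.

Let $(v,\rho)$ be the pair attached to $y/t$ by (4). Then $g(y)$ has the sign of $(1-\rho)\sigma(v)+\rho\sigma(\pi v)$, and

$$\psi(y)=(1-\rho')\nu(v)+\rho'\nu(\pi v),\qquad\rho'=\big\langle\tfrac12+36t(\rho-\tfrac12)\big\rangle.$$

A Boolean vector within $\frac14$ of $\psi(y)$ must be the nearer of these two names.

If the edge $v\to\pi v$ is marked, then $\rho\ne\frac12$, and $g(y)$ has the sign of the nearer endpoint. So (a) and (b) hold. This case includes all zeros with $\|y\|=1$. Suppose that the edge is unmarked. If its names agree, then $\psi(y)$ is Boolean and (b) is vacuous. If they differ, then either the edge satisfies (C2), or both endpoints and $g(y)$ have the same nonzero sign. In the latter event (a) and (b) hold again. ∎

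LEMMA 3. *From a cyclic instance one can construct in polynomial time $M_0$, $q_0$, and a vector $d_0$, not necessarily positive, such that*

(a) *$M_0$ is nondegenerate;*

(b) *for every $\kappa\ge0$, the only solution of* LCP$(\kappa e,M_0)$ *is zero;*

(c) *any $x,u^\pm$ satisfying* (1) *and* (2) *for these data yield a solution of the instance in polynomial time.*

*Proof.* For $z=(y,\xi)\in\mathbb R^k\times\mathbb R^l$ put

$$F_0(z)=\big(f(y),\ \xi-\psi(y)\big),\qquad\Delta(z)=\big(y,\ \tfrac12e-|\xi-\tfrac12e|\big).$$

For each $c\in\{0,1\}^l$ let $Q_c$ be the box $\|y\|\le1$, $\|\xi-c\|\le\frac14$, with centre $z_c=(0,c)$. Inside each box we replace $F_0$ by the cone over its boundary values, as in the Alexander trick. One circuit does this for all the boxes:

$$\lambda=\min\Big\{1,\ \max\big(\|y\|,\ 4\big\|\tfrac12e-|\xi-\tfrac12e|\big\|\big)\Big\},$$

$$F(z)=\hat F_0\big(y,\ \xi-\min(1-\lambda,\langle3\xi-e\rangle),\ \lambda\big).$$

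Outside the interiors of the boxes we have $\lambda=1$ and $F=F_0$. On $Q_c$ the second argument is $\xi-(1-\lambda)c$, so that

$$F\big(z_c+\mu(z-z_c)\big)=\mu F_0(z)\qquad(z\in\partial Q_c,\ 0\le\mu\le1).$$

On $Q_c$ the map $\Delta$ is linear in $z-z_c$. Thus $F+\eta\Delta$ is also positively homogeneous about $z_c$ on this box. Here $\eta=2^{-L}$, where $L$ is a sufficiently large polynomial in the size of the instance.

We express the equation

$$F(z)+\eta\Delta(z)=\vartheta e_k \tag{5}$$

as an LCP. Its variable $x$ consists of the gates of $F$ and $\Delta$ and two further vectors $x',x''$. Each absolute value in $\Delta$ is computed with a single gate of its own, as $|t|=2t_+-t$. We impose the gate equations together with

$$z=x'-x''-3e,\qquad\zeta=z-F(z)-\eta\Delta(z)+\vartheta e_k,$$

$$x'=(\zeta+3e)_+,\qquad x''=(\zeta-3e)_+.$$

After $z$ and $\zeta$ have been substituted, the system reads $x=(Wx-q_0-\vartheta d_0)_+$. This is LCP$(q_0+\vartheta d_0,M_0)$ with $M_0=I-W$.

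In any solution, $z$ is the projection of $\zeta$ on the cube $\|z\|\le3$, and $\|\Delta(z)\|\le3$. If $|z_i|=3$, then $z$ lies outside the boxes and $z_i-F_i(z)\in[0,1]$. For $|\vartheta|\le1$ this gives $|\zeta_i|<3$, a contradiction. Hence $z=\zeta$, and (5) holds whenever $|\vartheta|\le1$.

To prove (a), suppose that $x\ne0$ is supported on an index set $\alpha$ and that $x_\alpha=(Wx)_\alpha$. Put $\tilde z=x'-x''$. The gate components of $x$ are then linear functions of $\tilde z$, determined successively by $\alpha$. The linear part of $\zeta$ becomes $(C-\eta E)\tilde z$, where $C$ and $E$ do not depend on $\eta$. By the choice of gates for $\Delta$, the matrix $E$ is diagonal with entries $\pm1$. The equations for $x'$ and $x''$ give

$$\tilde z=\Sigma(C-\eta E)\tilde z,$$

where $\Sigma$ is diagonal with entries $0,\pm1$. If $\tilde z$ were zero, $x$ would be zero. Hence $\eta$ is a root of $\det(I-\Sigma C+\eta\Sigma E)$. This polynomial has leading coefficient $\pm1$, and its coefficients have polynomial length, uniformly in $\alpha$. For our choice of $L$ it has no positive root as small as $\eta$. This proves (a).

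To prove (b), let $x=(Wx-\kappa e)_+$. The rows of $W$ for $x'$ and $x''$ agree, so $x'=x''$. The gates then vanish one after another. Thus $Wx=0$ and $x=0$.

To prove (c), note that the given vectors determine a solution $z$ of (5) for $\vartheta=0$. They also determine two segments of solutions issuing from $z$, one for each sign of $\vartheta$.

Suppose first that $z$ is not the centre of a box. By homogeneity we may move it radially, if necessary, until $\lambda=1$. Then $\|F_0(z)\|\le3\eta$. Rounding the circuit $(F_0,\lambda-1)$ gives a point with $f(y)=0$, $\xi=\psi(y)$, and $\lambda=1$. As $f(y)=0$ forces $\|y\|<1$, the vector $\psi(y)$ is not Boolean. By Lemma 2(a) we obtain a solution of the instance.

Suppose now that $z=z_c$. Extend the segment for $\vartheta>0$ to the boundary of $Q_c$. There $F_0+\eta\Delta$ is a positive multiple of $e_k$, so the circuit

$$\Big(h(y),\ (-g(y))_+,\ \xi-\psi(y),\ \max(\|y\|,4\|\xi-c\|)-1\Big)$$

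has norm at most $3\eta$. Its size has a polynomial bound independent of $c$, so we may round to an exact zero. Lemma 2(b) then gives a solution of the instance or a positive vertex with name $c$. In the same way the other segment gives a solution or a negative vertex with name $c$. The two vertices satisfy (C3). ∎

THEOREM 2. TWO-SIDED *and* CROSSING *are polynomially equivalent. This remains true if $M$ is required to be nondegenerate with positive entries and $d=e$.*

*Proof.* By Theorem 1 and Lemmas 1 and 3, it suffices to bring $M_0,q_0,d_0$ to the required form. Scaling $q_0$ by a positive number only scales the two-sided solutions. We may therefore assume that $|e^T(M_0)_{\alpha\alpha}^{-1}(q_0)_\alpha|<1$ for all $\alpha$. For a large integer $K$ of polynomial length put

$$M=\begin{bmatrix}M_0&q_0\\0&0\end{bmatrix}+Kee^T,\qquad q=-e,\qquad d=\begin{bmatrix}d_0\\0\end{bmatrix}+Ke.$$

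Then $M$ and $d$ are positive. A principal minor that avoids the last index is affine in $K$ with nonzero constant term, so it is nonzero for large $K$. A principal minor that contains the last index equals

$$K\det(M_0)_{\alpha\alpha}\,\big(1-e^T(M_0)_{\alpha\alpha}^{-1}(q_0)_\alpha\big)\ne0.$$

Thus $M$ is nondegenerate.

Let $(x,t)$ solve LCP$(q+\vartheta d,M)$. Its last slack is $\kappa=K(e^Tx+t+\vartheta)-1\ge0$, and $x$ solves LCP$(tq_0+\kappa e+\vartheta d_0,M_0)$. If $\vartheta=t=0$, Lemma 3(b) gives $x=0$ and $\kappa=-1$, which is impossible. So a two-sided solution has $t>0$, and $\kappa=0$ near it along both continuations $(x+\vartheta u^\pm,\ t+\vartheta t^\pm)$. With $\vartheta'=\vartheta/(t+\vartheta t^\pm)$, the vector

$$\frac{x+\vartheta u^\pm}{t+\vartheta t^\pm}=\frac xt+\vartheta'\Big(u^\pm-\frac{t^\pm}{t}x\Big)$$

solves LCP$(q_0\pm\vartheta'd_0,M_0)$, and Lemma 3(c) applies. Finally, dividing row $i$ of $M$, $q$, and $d$ by $d_i$ makes $d=e$ without changing the solutions. ∎

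## 4. COUNTING MODULO A PRIME

Broyden [3] proved that the numbers of arcs on the two sides of a node have the same parity. The next theorem puts a signed form of this balance to computational use.

For a prime $p$, the class $\mathrm{PPA}_p$ [9, 16] has the following complete problem [12]. A directed graph with indegrees and outdegrees at most $p$ is given by circuits listing the neighbours of each vertex. One vertex whose indegree and outdegree differ modulo $p$ is given, and another is to be found. The class $\mathrm{PPA}_2$ is PPA.

THEOREM 3. TWO-SIDED *and* CROSSING *lie in $\mathrm{PPA}_p$ for every prime $p$.*

*Proof.* It suffices to treat a cyclic instance. To each edge $v\to\pi v$ whose names differ we attach two *ports*, an exit at $v$ and an entry at $\pi v$. A port has the name and sign of its vertex. Put $\epsilon(t)=1$ for an entry $t$ and $\epsilon(t)=-1$ for an exit.

The construction follows the necklace proof of Fermat's little theorem. The new graph has two kinds of vertices. A *walker* is a tuple $(t_1,\dots,t_{p-1};v)$ in which the $t_i$ are positive ports with name $\nu(v)$. A *necklace* is an orbit, under cyclic shifts, of a $p$-tuple of positive ports with a common name. There are three kinds of edges.

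(1) If $\pi v\neq v$ and $\nu(\pi v)=\nu(v)$, join $(t_1,\dots,t_{p-1};v)$ to $(t_1,\dots,t_{p-1};\pi v)$. The edge follows $\pi$ if $\prod_{i<p}\epsilon(t_i)=1$ and is reversed otherwise.

(2) If $t_p$ is a positive port at $v$, join $(t_1,\dots,t_{p-1};v)$ to the necklace of $(t_1,\dots,t_p)$. The edge leaves the necklace if $\prod_{i\le p}\epsilon(t_i)=1$ and enters it otherwise.

(3) If the exit $t$ and the entry $t'$ of an edge are both positive, add an edge from the necklace $(t,\dots,t)$ to the necklace $(t',\dots,t')$.

Neighbours can be listed in polynomial time. We determine the vertices that are unbalanced modulo $p$.

A nonconstant necklace has exactly $p$ edges, all entering or all leaving, so it is balanced. A walker is balanced unless $v$ has a port that is not positive. In that event $\sigma(v)=0$ gives (C2), while $\sigma(v)=-1$ gives (C3) together with the vertex of $t_1$.

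Since $\epsilon(t)^p\equiv\epsilon(t)\pmod p$, the constant necklace of $t$ is balanced if the other port on the same edge is positive. Otherwise that edge is marked or satisfies (C2). The marked edge gives exactly one unbalanced necklace, which is known in advance and has a single outgoing edge. Every other unbalanced vertex solves the instance. ∎

## 5. SEPARATION FROM THE PIGEONHOLE PRINCIPLE

Suppose now that an instance of CROSSING is accessible only through queries, each returning the neighbours, name, and sign of one vertex. A *black-box reduction of depth $D$ to the pigeonhole principle* has two parts. The first is a list of $H+1$ decision trees, the *pigeons*, with outputs in $\{1,\dots,H\}$. The second gives, for each two pigeons, a tree that solves the instance whenever their outputs agree. All trees have depth at most $D$, and $H$ is unrestricted. A superpolynomial lower bound for $D$ yields, by standard diagonalization, an oracle relative to which the problem is not in PPP [2].

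We shall give weights to the possible partial views of an instance so that every pigeon has weight one and every hole has weight at most one. This plan is that of the collision-free pseudoexpectations of Fleming, Grosser, Pitassi, and Robere [7]. Decision trees on partial matchings were used for such separations in [2].

Fix a large integer $N$ and put $K=N^4$. We use $3N+2$ *classes*: two *hubs*, $+$ and $-$, and $3N$ *cells*. Class $i$ consists of disjoint sets $A_i$ and $B_i$. All these sets have $K$ elements, except that $A_+$ and $B_-$ have $K+1$. Let $A=\bigcup A_i$ and $B=\bigcup B_i$. In each class fix $K$ disjoint edges from $B_i$ to $A_i$. A bijection $\varphi:A\to B$ supplies the remaining edges $a\to\varphi(a)$. The graph has two ends, the source in $A_+$ and one vertex of $B_-$.

A pair $(a,b)\in A_i\times B_j$ has *kind* $(i,j)$. It is *inner* if $i=j$. If one of its classes is a cell and the other is a hub $s$, it is a *link* of sign $s$ at that cell. All other pairs are *illegal*.

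The name of a vertex is its class. A vertex in a hub has the sign of the hub. A vertex in a cell has sign $s$ if its pair in $\varphi$ is a link of sign $s$, and sign $0$ otherwise. A query about a vertex is thus answered by revealing its pair. Every solution of the instance exhibits an illegal pair or two links of opposite signs at one cell.

A *view* is a set of disjoint pairs. It is *clean* if it contains neither an illegal pair nor two links of opposite signs at one cell.

We also need a random instance. Colour the cells at random, giving each of the colours $+,-,0$ to exactly $N$ cells. Then choose $\varphi$ uniformly among the bijections having $T_{ij}$ pairs of kind $(i,j)$, where the nonzero entries of $T$ are

$$\begin{aligned}
&T_{sj}=T_{js}=N,\quad T_{jj}=K-N&&\text{for a cell $j$ of colour $s\ne0$},\\
&T_{jj}=K&&\text{for a cell $j$ of colour $0$},\\
&T_{++}=T_{--}=K-N^2,\quad T_{+-}=1.
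\end{aligned}$$

Let $P(\mu)$ be the probability that $\varphi$ contains the view $\mu$. This random instance has one illegal pair. The next lemma removes that pair, at the price of replacing probabilities by weights that are consistent only on small views.

LEMMA 4. *There is a real function $L$ on views, with $L(\emptyset)=1$, having the following properties.*

(a) *If $|\mu|<N$ and the vertex $v$ is not covered by $\mu$, then $L(\mu)$ is the sum of $L$ over the views obtained from $\mu$ by adding a pair containing $v$.*

(b) *If $\mu$ is not clean, then $L(\mu)=0$.*

(c) *If $\mu$ is clean and $|\mu|\le N/40$, then $0<\frac34P(\mu)\le L(\mu)\le\frac54P(\mu)$.*

*Proof.* Write $(t)_j=t(t-1)\cdots(t-j+1)$. Let $\mu$ have $k_{ij}$ pairs of kind $(i,j)$, with row sums $k_{i\cdot}$ and column sums $k_{\cdot j}$. Put

$$W(\mu;T)=\frac{\prod_{i,j}(T_{ij})_{k_{ij}}}{\prod_i(|A_i|)_{k_{i\cdot}}\prod_j(|B_j|)_{k_{\cdot j}}}.$$

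Exposing the pairs one at a time shows that this is the probability of $\mu\subseteq\varphi$ for a given colouring. For an arbitrary table $T$ and $|\mu|<N$, the sum of $W$ over the extensions of $\mu$ at an uncovered vertex of $A_i$ is

$$W(\mu;T)\,\frac{\sum_jT_{ij}-k_{i\cdot}}{|A_i|-k_{i\cdot}}. \tag{6}$$

The corresponding formula with columns holds for a vertex of $B_j$.

Introduce an indeterminate $Z_j$ for each cell $j$ of colour $0$. Let $T'$ agree with $T$ except that

$$T'_{+-}=0,\qquad T'_{+j}=T'_{j-}=Z_j,\qquad T'_{jj}=K-Z_j.$$

All row and column sums of $T'$ are correct modulo the polynomial $\sum_jZ_j-1$. Define a linear functional $\Phi$ on polynomials by giving it the value $1/(N)_r$ on squarefree monomials of degree $r$, and zero on all other monomials. Since $(N-r)/(N)_{r+1}=1/(N)_r$, we have

$$\Phi\Big[\Big(\sum_jZ_j-1\Big)Q\Big]=0\qquad\text{whenever }\deg Q<N. \tag{7}$$

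Let $L(\mu)$ be the average of $\Phi[W(\mu;T')]$ over all colourings. As $W(\mu;T')$ has degree at most $|\mu|$, property (a) follows from (6) and (7). If $\mu$ is not clean, then $W(\mu;T')$ is zero or is divisible by some $Z_j^2$. This gives (b).

For (c), let $V$ be the set of cells met by $\mu$, so that $|V|\le N/40$. For a colouring $\chi$ we have

$$W(\mu;T')=C\prod_{j\in V}w_j(\chi_j),$$

where $C>0$ does not depend on $\chi$, and $w_j$ collects the factors of the numerator involving cell $j$. Setting all $Z_j=0$ and averaging gives $P(\mu)$.

Suppose that $\mu$ has $i$ inner pairs and $r$ links at cell $j$. Let $s_j$ be the sign of these links, taking $s_j=+$ if $r=0$. Then

$$w_j(s_j)\ge(N)_r(K-N)_i\ge\tfrac12(N)_r(K)_i>0.$$

In particular $P(\mu)>0$. The polynomial $w_j(0)$ is either zero or $(Z_j)_r(K-Z_j)_i$. Its coefficient $w_j'$ of $Z_j$ has modulus at most $(r-1)!\,(K)_i$ if $r\ge1$, and at most $(K)_i$ if $r=0$. In both cases

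$$|w_j'|\le2w_j(s_j). \tag{8}$$

Let $w_j^0(\chi_j)$ denote the constant term of $w_j(\chi_j)$. Expanding the product gives

$$L(\mu)-P(\mu)=\sum_{\emptyset\ne R\subseteq V}\frac{C}{(N)_{|R|}}\sum_\chi\Pr(\chi)\prod_{j\in R}w_j'\prod_{j\in V\setminus R}w_j^0(\chi_j),$$

where $\chi$ runs over the colourings of $V$ that are $0$ on $R$. Recolour each $j\in R$ with $s_j$. For fixed $R$ this operation is injective, and recolouring one cell changes $\Pr(\chi)$ by a factor of at most $N/(N-|V|)\le2$. By (8), the inner sum multiplied by $C$ therefore has modulus at most $4^{|R|}P(\mu)$. Since $(N)_{|R|}\ge(N/2)^{|R|}$, we obtain

$$|L(\mu)-P(\mu)|\le\big[(1+8/N)^{N/40}-1\big]P(\mu)\le\tfrac14P(\mu).\qquad∎$$

Say that two clean views *conflict* if their union is not a clean view. This happens either because they are *incompatible*, that is, they pair some vertex differently, or because they have links of opposite signs at one cell.

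LEMMA 5. *Let $1\le D\le\sqrt N/20$, and let $\mathcal F$ be a family of pairwise conflicting clean views, each with at most $D$ pairs. Then $\sum_{\mu\in\mathcal F}L(\mu)\le1$.*

*Proof.* For a clean view $\lambda$, call $\mu\in\mathcal F$ *live* if $\mu\cup\lambda$ is a clean view. Consider the inequality

$$\sum_{\mu\text{ live}}L(\mu\cup\lambda)\le L(\lambda). \tag{9}$$

We need it for $\lambda=\emptyset$. By Lemma 4(a) and (b), both sides split additively over the clean answers to a query. So it suffices to prove (9) at the leaves of a suitable decision tree.

The tree proceeds in rounds. If all live members are contained in $\lambda$, it stops. There is then at most one live member, and (9) holds. Otherwise, suppose that some live $\mu$ has no link outside $\lambda$. Query both vertices of every pair of $\mu\setminus\lambda$.

Any other live $\mu'$ is incompatible with $\mu$, since a conflict of signs with $\mu$ would be a conflict with $\lambda$. Thus a pair of $\mu'\setminus\lambda$ meets a pair of $\mu\setminus\lambda$. After the round, every member that is still live has fewer unknown pairs than before. There are therefore at most $D$ rounds, and $|\lambda|\le2D^2$ throughout. In particular, all views considered are small enough for Lemma 4.

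It remains to treat a leaf at which every live member has a link outside $\lambda$. Consider the random instance, conditioned on $\lambda\subseteq\varphi$ and on the colouring. The live members that can occur have links agreeing with the colouring, so they are pairwise incompatible. At most one of them is contained in $\varphi$.

We can now repeat the above rounds, choosing in each any of these members that is compatible with what is known. After at most $2D^2$ further queries, the member contained in $\varphi$, if there is one, has been completely exposed. In that event a link outside $\lambda$ has been found. But each $A_i$ and each $B_i$ meets at most $N^2$ links. By symmetry, a query finds a new link with conditional probability at most $N^2/(K-4D^2)$. The probability that $\varphi$ contains a live member is thus at most

$$\frac{2D^2N^2}{K-4D^2}\le\frac12.$$

Averaging over the colourings and using Lemma 4(c), we get

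$$\sum_{\mu\text{ live}}L(\mu\cup\lambda)\le\tfrac54\sum_{\mu\text{ live}}P(\mu\cup\lambda)\le\tfrac58P(\lambda)\le L(\lambda).\qquad∎$$

THEOREM 4. *Every black-box reduction of* CROSSING *to the pigeonhole principle, for instances with $2^m$ vertices and names of length $m$, has depth $\Omega(2^{m/10})$.*

*Proof.* By contradiction. The instances above have $O(N^5)$ vertices and may be padded with isolated vertices of sign $0$. So assume that they admit a reduction of depth $D\le\sqrt N/20$. Each attainable leaf of a pigeon determines a view with at most $D$ pairs. By Lemma 4, the clean leaves of each pigeon have total weight one.

We claim that any two clean leaves with the same output conflict. Leaves of the same pigeon are incompatible. Suppose that leaves of two different pigeons have the same output and a clean union. By Lemma 4, a clean view with at most $N/40$ pairs has a clean extension at any vertex. We may therefore run the tree belonging to these two pigeons, and then query the at most two vertices in its answer, while keeping the view clean. Complete this view to a bijection. On the resulting instance the two pigeons collide, but the answer is not a solution. This proves the claim.

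By Lemma 5, the clean leaves with any given output have total weight at most one. Summing over the outputs gives $H+1\le H$. ∎

Let CROSS denote the class of total NP search problems that reduce to CROSSING.

COROLLARY. TWO-SIDED *is complete for* CROSS, *even for nondegenerate positive $M$ and $d=e$, and*

$$\mathrm{PPAD}\subseteq\mathrm{CROSS}\subseteq\bigcap_{p\text{ prime}}\mathrm{PPA}_p.$$

*Relative to some oracle,* CROSS *is not contained in* PPP, *and hence is contained in neither* PPADS *nor* PPAD.

*Proof.* Combine Theorems 2–4 with the inclusions $\mathrm{PPAD}\subseteq\mathrm{PPADS}\subseteq\mathrm{PPP}$, which hold relative to every oracle [2, 16]. ∎

## 6. CONCLUSIONS AND FURTHER OUTLOOK

For a nondegenerate positive matrix, Lemke's method finds a two-sided solution by following a single directed path, and the answer can be checked quickly. Nevertheless, placing this task in PPAD, or even in PPP, would place all of CROSS there, and no relativizing argument can establish that inclusion. Since PPAD is closed under Turing reductions [4], the same obstacle faces any polynomial-time recursive method that calls a solver for PPAD problems. By Theorem 3 the task is also not PPA-hard, unless PPA is contained in every $\mathrm{PPA}_p$.

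The additional difficulty comes from multiple degeneracy. Suppose that, given a vertex, we could efficiently find a positive vertex with the same name or tell that there is none. We could then delete the vertices for which there is none. Every vertex that loses a neighbour, and every remaining original end other than the source, would yield a solution, so the search would lie in PPAD. For an LCP this test can be made by enumerating bases, provided that each solution has only $O(\log n)$ indices with $x_i=w_i=0$. The problem can therefore leave PPAD only when Broyden's auxiliary problems are of more than logarithmic order.

Two questions remain open. One may ask for a solution that continues in three or more prescribed directions, in the spirit of Wilson's simple stability [19], and we do not know whether this reduces to the case of two opposite directions. Nor do we know whether CROSS is closed under Turing reductions.
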